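# Independent frequency bands force Gaussian dependence in short-memory, light-tailed signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies of cross-frequency coupling ask which frequency band of one brain signal depends on which band of another. This paper determines when two bands can be independent at all. We consider processes with *short memory*, meaning that their strong mixing coefficients satisfy $\sum_n n^{-2}\log\alpha(n)=-\infty$. Geometric mixing is enough, and neither linearity nor stationarity is assumed.

If such a process has bounded moments of every order and two of its bands are independent, then it is Gaussian. One fractional moment suffices when the memory condition is placed on the maximal correlation coefficients. If two channels jointly have short memory and bounded exponential moments of every order, and a band of one is independent of a band of the other, then all their cross-cumulants beyond the covariance vanish. When such channels are stationary, a zero–one law follows: either every pair of bands is coupled, or no disjoint pair is. A time-localised version holds for locally stationary channels.

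Both thresholds are sharp. At any slower mixing rate every finite pattern of coupled bands occurs, and the two-channel result fails for merely exponential tails.

## 1 Introduction

Neuroscientists want to know whether slow activity in one cortical region is tied to fast activity in another (Canolty and Knight, 2010). The answer is usually reported as a network. Its nodes are pairs consisting of an electroencephalogram (EEG) channel and a frequency band, and its edges mark dependence. Such a network is informative only if some of its edges can be absent while others are present. We study when this is possible.

Our starting point is the cross-scale multivariate locally stationary wavelet (CS-MvLSW) model of Wu, Knight and Ombao (2023),
$$
\mathbf X_{t;T}=\sum_{j}\sum_k \mathbf V_j(k/T)\,\psi_{j,k}(t)\,\mathbf z_{j,k},\qquad
\operatorname{Cov}(\mathbf z_{j,k},\mathbf z_{j',k'})=\delta_{k,k'}\,\mathbf Q_{jj'}(k/T). \tag{1}
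$$
Earlier wavelet models set $\mathbf Q_{jj'}=0$ for $j\ne j'$ (Nason, von Sachs and Kroisandt, 2000; Park, Eckley and Ombao, 2014). Wu, Knight and Ombao lift this restriction for scales at most $h$ apart. They associate each scale with an octave of frequencies and interpret the resulting cross-scale coherence as cross-frequency coupling.

Their work leaves two questions open. What does one assume about a signal by declaring two of its bands independent? And which patterns of coupled bands can a signal have?

Several partial answers are known. Disjoint bands of a stationary Gaussian process are independent. Nonstationarity and non-zero polyspectra can create coupling (Aru et al., 2015; Kovach, Oya and Kawasaki, 2018), and general dependence measures have been designed to locate it (Brillinger and Guha, 2007; Malladi et al., 2018). For regular stationary ergodic processes with finite variance, Fourier transforms at almost every pair of single frequencies are asymptotically independent (Peligrad and Wu, 2010), but this does not apply to bands. The Darmois–Skitovich theorem and its extensions derive Gaussianity from the independence of two linear forms (Kagan, Linnik and Rao, 1973). They start, however, from independent variables or a closely related algebraic structure (Kagan and Székely, 2016), so they do not cover general nonlinear time series.

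We answer both questions for processes with short memory.

1. If two bands of one channel are independent, the channel is Gaussian (Theorem 1). This needs bounded moments of all orders under strong mixing, or one bounded fractional moment under maximal-correlation mixing.
2. If a band of one channel is independent of a band of another, and all exponential moments are bounded, the channels depend on each other only through their cross-covariance (Theorem 2). Each channel may itself be far from Gaussian.
3. Under these conditions, coupling in a stationary signal is present for all pairs of bands or absent for all disjoint pairs (Corollary 2). Proposition 2 localises this in time.
4. The memory condition cannot be relaxed to any slower rate (Theorem 3). The tail condition for two channels cannot be relaxed to exponential tails (Theorem 4).

Theorems 1 and 2 give necessary and sufficient conditions and assume no form of stationarity. To our knowledge they are new even for stationary processes.

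The proofs begin with Beurling's theorem that a sequence with fast enough decay has no spectral gap. Spectral gaps are known to force rigidity elsewhere, for local quantum fields (Greenberg, 1962) and for finitely valued processes (Borichev, Sodin and Weiss, 2018). Three further difficulties arise here. Without stationarity, cumulants do not decay along the time axis. With heavy tails, they need not exist. For two channels, finitely many cross-cumulants escape the gap argument, and Theorem 4 shows that they can be non-zero.

Section 2 defines band-specific subprocesses and describes their cumulants. Section 3 contains the characterisation theorems, and Section 4 examines their sharpness. Section 5 returns to model (1), and Section 6 concludes. Proofs are collected in Appendix A.

## 2 Band-specific subprocesses

### 2.1 Bands and scales

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For a complex sequence $a$ that decreases faster than every power, put $\hat a(\omega)=\sum_t a_te^{-i\omega t}$. For open $G\subset\mathbb T$, let $\mathcal S(G)$ be the set of such sequences for which $\hat a$ has compact support in $G$.

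A sequence $c$ of at most polynomial growth has **no frequencies in $G$** if $\sum_t a_tc_t=0$ for all $a\in\mathcal S(G)$. This property is invariant under shifts of $c$ and, by a partition of unity, is local in $G$. For $G=\mathbb T$ it means that $c=0$. A constant sequence has no frequencies in $\mathbb T\setminus\{0\}$.

Let $X=(X_t)_{t\in\mathbb Z}$ and $Y=(Y_t)_{t\in\mathbb Z}$ be real processes, possibly equal. We write $X(a)=\sum_t a_tX_t$. The series converges almost surely whenever $\sup_t\mathbb E|X_t|^\varepsilon<\infty$ for some $\varepsilon>0$.

**Definition 1.** A *band* is a non-empty open set $A\subset\mathbb T$ with $A=-A$. The *band-$A$ subprocess* of $X$ is $X_A=\{X(a):a\in\mathcal S(A)\}$. The subprocesses $X_A$ and $Y_B$ are *uncoupled* if they are independent, and *coupled* otherwise.

The space $\mathcal S(A)$ is closed under conjugation. Hence $X_A$ and $Y_B$ are uncoupled if and only if
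$$
\mathbb E e^{iX(a)+iY(b)}-\mathbb E e^{iX(a)}\,\mathbb E e^{iY(b)}=0
\quad\text{for all real }a\in\mathcal S(A),\ b\in\mathcal S(B). \tag{2}
$$

**Remark 1.** The nominal band of wavelet scale $j$ is the octave $O_j=\{\pi2^{-j}<|\omega|<\pi2^{1-j}\}$. If $\psi$ is a real, rapidly decreasing filter with $\hat\psi\neq0$ on $A$, division by $\hat\psi$ shows that $X_A$ is a function of $\psi*X$. Thus, if two non-zero filters of this kind produce independent series, some pair of bands is uncoupled.

We write $pA+qB$ for the open set of sums of $p$ points of $A$ and $q$ points of $B$. Three facts will be used:

- $0\in A+B$ if and only if $A\cap B\neq\emptyset$;
- $0\in pA+qB$ when $p$ and $q$ are even;
- $pA+qB=\mathbb T$ once $p+q$ is large enough.

### 2.2 Short memory

For a scalar or vector process $Z$, put $\mathcal P_t=\sigma(Z_s:s\le t)$ and $\mathcal F_t=\sigma(Z_s:s\ge t)$. For $n\geq1$, the strong mixing and maximal correlation coefficients are
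$$
\alpha(n)=\sup_t\sup_{E\in\mathcal P_t,\,F\in\mathcal F_{t+n}}|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|,
$$
$$
\varrho(n)=\sup_t\sup_{f\in L^2(\mathcal P_t),\,g\in L^2(\mathcal F_{t+n})}|\operatorname{Corr}(f,g)|.
$$
We set $\alpha(0)=\varrho(0)=1$. Always $\alpha\le\varrho$.

**Definition 2.** A non-increasing sequence $r$ with values in $[0,1]$ is *fast* if
$$
\sum_{n\ge1}\frac{\log r(n)}{n^2}=-\infty ,\qquad\text{where }\log 0=-\infty .
$$

The rates $e^{-\gamma n}$ and $e^{-n/\log n}$ are fast, while $e^{-n/\log^2n}$ is not. We use three alternative assumptions.

- **(A1)** $\alpha$ is fast, and $\sup_t\mathbb E|Z_t|^k<\infty$ for every $k$.
- **(A2)** $\varrho$ is fast, and $\sup_t\mathbb E|Z_t|^\varepsilon<\infty$ for some $\varepsilon>0$.
- **(A3)** $\alpha$ is fast, and $\sup_t\mathbb Ee^{\lambda|Z_t|}<\infty$ for every $\lambda$.

The coefficient $\alpha$ is fast for every function of a stationary, geometrically ergodic Markov chain. Both coefficients are fast for every finitely dependent process.

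### 2.3 Cross-scale cumulants

For $p,q\ge1$ and $k=p+q$, write
$$
\kappa_{pq}(t_1,\dots,t_k)=\operatorname{cum}(X_{t_1},\dots,X_{t_p},Y_{t_{p+1}},\dots,Y_{t_k}).
$$
The next result converts a condition on two bands into a condition on how the cumulants of the whole process vary in time.

**Proposition 1.** *Let $(X,Y)$ satisfy (A1), let $A,B$ be bands, and let $p,q\geq1$. The following are equivalent.*

*(a) $\operatorname{cum}\big(X(a_1),\dots,X(a_p),Y(a_{p+1}),\dots,Y(a_k)\big)=0$ for all $a_1,\dots,a_p\in\mathcal S(A)$ and $a_{p+1},\dots,a_k\in\mathcal S(B)$.*

*(b) For every $t\in\mathbb Z^k$, the sequence $\tau\mapsto\kappa_{pq}(t_1+\tau,\dots,t_k+\tau)$ has no frequencies in $pA+qB$.*

PROOF: See Appendix A.1.

## 3 Characterisation theory

### 3.1 Coupling within one channel

Throughout, Gaussian laws are allowed to be degenerate.

**Theorem 1.** *Let $X$ satisfy (A1) or (A2), and let $A,B$ be bands. Then $X_A$ and $X_B$ are uncoupled if and only if both of the following hold:*

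*(i) $X$ is a Gaussian process;*

*(ii) for every lag $\ell$, the sequence $c_\ell(t)=\operatorname{Cov}(X_t,X_{t+\ell})$ has no frequencies in $A+B$.*

*Under (A1), both (i) and (ii) already follow if $\mathbb E[X(a)\mid X_B]=\mathbb EX(a)$ for all $a\in\mathcal S(A)$.*

PROOF: See Appendices A.2 and A.3.

The bands may be arbitrarily narrow, yet the conclusion concerns the whole process. By the last assertion, in a non-Gaussian process satisfying (A1), every band improves the mean-square prediction of every other band.

Local stationarity is normally imposed in order to make estimation possible (Dahlhaus, 1997). The next corollary obtains it, together with Gaussianity, from the absence of coupling between separated bands.

**Corollary 1.** *Let $X$ satisfy (A1) or (A2).*

*(i) Let $0<\delta<\pi$. All pairs of bands at distance greater than $\delta$ are uncoupled if and only if $X$ is Gaussian and no $c_\ell$ has frequencies outside $[-\delta,\delta]$. In that case, for an absolute constant $C$,*
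$$
|c_\ell(t+1)-c_\ell(t)|\le C\delta\,\sup_s|c_\ell(s)|. \tag{3}
$$

*(ii) Suppose that, for some $h$, the octaves $O_j$ and $O_{j'}$ are uncoupled whenever $|j-j'|>h$. Then $X-\mathbb EX$ is a stationary Gaussian process.*

PROOF: See Appendix A.5.

With $\delta=1/T$, inequality (3) is Lipschitz continuity of the covariance in rescaled time.

### 3.2 Coupling between channels

**Definition 3.** The channels $X$ and $Y$ have *Gaussian dependence* if, for all real finitely supported $a$ and $b$,
$$
\mathbb Ee^{iX(a)+iY(b)}=\mathbb Ee^{iX(a)}\;\mathbb Ee^{iY(b)}\;e^{-\operatorname{Cov}(X(a),Y(b))}. \tag{4}
$$

Under (4), every cross-cumulant of order at least three vanishes. Linear functionals of the two channels are then independent as soon as they are uncorrelated.

**Theorem 2.** *Let $(X,Y)$ satisfy (A3), and let $A,B$ be bands. Then $X_A$ and $Y_B$ are uncoupled if and only if both of the following hold:*

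*(i) $X$ and $Y$ have Gaussian dependence;*

*(ii) for every lag $\ell$, the sequence $t\mapsto\operatorname{Cov}(X_t,Y_{t+\ell})$ has no frequencies in $A+B$.*

*If, in addition, one channel is bounded, then $X_A$ and $Y_B$ are uncoupled if and only if $X$ and $Y$ are independent.*

PROOF: See Appendix A.4.

The last case includes a binary spike train recorded together with a field potential.

**Corollary 2 (zero–one law).** *Suppose that $(X,Y)$ satisfies (A3), or that $Y=X$ satisfies (A1) or (A2). Suppose also that the pair is strictly stationary, or that $\operatorname{Cov}(X_s,Y_t)$ exists and depends only on $t-s$. Then exactly one of the following holds:*

*(0) $X_A$ and $Y_B$ are uncoupled for all disjoint bands $A,B$;*

*(1) $X_A$ and $Y_B$ are coupled for all bands $A,B$.*

PROOF: If one pair is uncoupled, condition (i) of Theorem 1 or Theorem 2 holds, and that condition does not involve the bands. The sequences in condition (ii) are constant. So (ii) holds whenever $0\notin A+B$, that is, whenever $A$ and $B$ are disjoint. ∎

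### 3.3 Time-localised coupling

Consider an array $(X_{t;T},Y_{t;T})$, extended by zero outside $1\le t\le T$, and fix $u\in(0,1)$. Put $X^T_s=X_{[uT]+s;T}$ and $Y^T_s=Y_{[uT]+s;T}$. We call $A$ and $B$ *uncoupled at $u$* if the left side of (2), evaluated for $(X^T,Y^T)$, tends to zero as $T\to\infty$ for each real $a\in\mathcal S(A)$ and $b\in\mathcal S(B)$.

**Proposition 2.** *Suppose that the array satisfies (A3), or that $Y=X$ and it satisfies (A1), with a fast mixing bound and moment bounds that do not depend on $T$. Suppose that $\operatorname{Cov}(X^T_s,Y^T_t)$ converges to a limit depending only on $t-s$. If one pair of bands is uncoupled at $u$, then every pair of disjoint bands is uncoupled at $u$.*

PROOF: See Appendix A.5.

Under these assumptions coupling may switch on and off over time, but it does so for all disjoint pairs of bands together.

## 4 Sharpness of the assumptions

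**Scenario 1: longer memory.** As soon as the mixing rate fails to be fast, the pattern of coupled bands is unrestricted.

**Theorem 3.** *Let $r$ be a non-increasing sequence in $(0,1]$ that is not fast. Let $A_1,\dots,A_N$ be disjoint bands, and let $\Gamma$ be any graph on $\{1,\dots,N\}$. There is a strictly stationary, non-Gaussian process $X$ such that:*

*(i) $X$ is the sum of Gaussian white noise and a bounded process;*

*(ii) $\alpha(n)\le\varrho(n)\le r(n)$ for all $n\geq1$;*

*(iii) for $i\ne j$, the subprocesses $X_{A_i}$ and $X_{A_j}$ are coupled if and only if $\{i,j\}$ is an edge of $\Gamma$.*

PROOF: See Appendix A.6.

**Scenario 2: heavier tails.** Theorem 1 might suggest that the tail condition in Theorem 2 is only technical. In fact it is needed even when there is no memory at all.

**Theorem 4.** *There is an i.i.d. sequence of pairs $(X_t,Y_t)$ with $\mathbb Ee^{|X_t|+|Y_t|}<\infty$ such that, for all bands $A,B$, the subprocesses $X_A$ and $Y_B$ are coupled if and only if $(A+A)\cap B\ne\emptyset$.*

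PROOF: See Appendix A.7.

Here a narrow band of $X$ around $\pi/3$ is coupled to the slowest frequencies of $Y$ and to the harmonic $2\pi/3$. It is independent of a narrow band around $\pi/2$.

**Scenario 3: the size of the coupling.** Let $R(A,B)$ be the maximal correlation between square-integrable functions of $X_A$ and of $Y_B$. A process is $m$-dependent if $\alpha(m+1)=0$.

**Proposition 3.** *Let $A,B$ be disjoint bands. There is a constant $C=C(A,B)$ such that, for every $m\ge1$ and every strictly stationary $m$-dependent pair with finite fourth moments,*
$$
\max_t|\kappa_{22}(t)|\le e^{Cm}\,R(A,B)\,\|X_0\|_4^2\,\|Y_0\|_4^2 .
$$
*If $A\cup B$ is not dense in $\mathbb T$, the factor $e^{Cm}$ cannot be replaced by $e^{o(m)}$.*

PROOF: See Appendix A.8.

Thus, for a fixed amount of standardised fourth-order dependence, reducing the coupling of two given bands to $\eta$ requires memory of order at least $\log(1/\eta)$.

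## 5 Implications for cross-scale EEG analysis

The subprocesses in model (1) are latent, and for Haar wavelets their spectra overlap. They differ from the band subprocesses of Definition 1, and our results make the difference precise.

Take (1) with finitely many scales, compactly supported wavelets, constant $\mathbf V_j$, and innovation vectors $(\mathbf z_{j,k})_j$ that are i.i.d. in $k$. The process is then stationary and finitely dependent.

- If the innovations are jointly Gaussian, no two disjoint bands are coupled, whatever the matrices $\mathbf Q_{jj'}$ are.
- Suppose instead that all innovation coordinates are independent, so that $\mathbf Q_{jj'}=0$ for $j\ne j'$. A channel that loads on a non-Gaussian coordinate is non-Gaussian, by Cramér's decomposition theorem. By Theorem 1 under (A2), every two of its bands are coupled.

Non-zero cross-scale coherence is therefore neither sufficient nor necessary for coupling between frequency bands. Likewise, the assumption that only nearby scales interact has to be read as an assumption on the latent innovations. Imposed on the observable octaves under (A1) or (A2), it would exclude both non-Gaussianity and time-varying covariance, by Corollary 1(ii).

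There is also a consequence for testing. In the setting of Corollary 2, the null hypotheses "$X_A$ and $Y_B$ are independent", indexed by disjoint bands, are all the same hypothesis. If one is false, consistent tests will eventually reject every member of any fixed finite family. A claim that coupling is specific to certain frequencies must therefore rest on a comparison of effect sizes.

## 6 Discussion

Under short memory and the stated moment conditions, one independent pair of bands forces a channel to be Gaussian, or a pair of channels to have Gaussian dependence. For stationary signals, the presence of cross-frequency coupling is then a property of the channels and does not depend on the bands. The memory threshold is exact, and exponential tails are not enough for two channels.

These results concern the presence of dependence. They do not say that its strength is similar across bands, and Proposition 3 shows that it can be exponentially small in the memory length.

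One case remains open. We do not know whether Theorem 1 holds when $\alpha$ is fast, $\varrho$ is not, and only finitely many moments exist.

## Appendix A (Technical proofs)

Positive constants $c$ and $C$ may change from line to line.

### A.1 Spectral gaps and cumulants

We use the following case of a theorem of Beurling (Koosis, 1988, Chapter VII). Suppose that $\sum_t|d_t|<\infty$ and
$$
\sum_{n\ge1}n^{-2}\log\sum_{t\ge n}|d_t|=-\infty .
$$
If $\sum_t d_te^{i\omega t}$ vanishes on an arc, then $d=0$.

**Lemma 1.** *Let $r$ be fast, and suppose that $|c_t|\le C(1+|t|)^Cr(|t|)$. If $c$ has no frequencies in some non-empty open set, then $c=0$.*

PROOF: Take a small $\delta>0$ and $w\in\mathcal S((-\delta,\delta))$ with $w_0\ne0$. Fix $s$ and put $d_t=c_tw_{t-s}$. Then $d$ is summable and $\sum_{t\ge n}|d_t|\le C_s\,r(n)$.

The Fourier transform of $t\mapsto w_{t-s}e^{i\omega t}$ is supported within $\delta$ of $\omega$. Hence $\sum_t d_te^{i\omega t}=0$ on an arc. Beurling's theorem gives $d=0$, and so $c_s=0$. ∎

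PROOF OF PROPOSITION 1: Write $\kappa=\kappa_{pq}$. We first show that
$$
|\kappa(t)|\le C\,r_k\big(\max_{i,j}|t_i-t_j|\big),\qquad r_k(n)=\alpha(\lceil n/k\rceil)^{1/2}. \tag{5}
$$
If the times have diameter $n\ge1$, two consecutive ones are at least $\lceil n/k\rceil$ apart. Replace the variables to the right of this gap by an independent copy of them, which makes the cumulant zero. By Davydov's inequality $|\operatorname{Cov}(f,g)|\le8\alpha^{1/2}\|f\|_4\|g\|_4$ (see Bradley, 2007), the replacement changes each mixed moment by at most $Cr_k(n)$. The cumulant is a polynomial in these bounded moments, so (5) follows. The terms with $n$ a multiple of $k$ show that $r_k$ is fast.

*(a) implies (b).* Let $G\subset\mathbb T^k$ be the Cartesian product of $p$ copies of $A$ and $q$ copies of $B$. By multilinearity, (a) says that
$$
\sum_t\kappa(t)F(t)=0 \tag{6}
$$
for $F=a_1\otimes\dots\otimes a_k$. Sums of tensor products are dense in $C_c^\infty(G)$, and $\kappa$ is bounded. Therefore (6) holds whenever $\hat F\in C_c^\infty(G)$.

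Fix $\omega\in G$. Choose open arcs $I\ni\omega_1+\dots+\omega_k$ and $I_i\ni\omega_i$ for $2\le i\le k$. Take them so small that the conditions $\sum_i\lambda_i\in I$ and $\lambda_i\in I_i$ for $i\ge2$ force $\lambda\in G$. For $w\in\mathcal S(I)$ and $a_i\in\mathcal S(I_i)$, put
$$
F(t)=w(t_1)\prod_{i\ge2}a_i(t_i-t_1),\qquad\text{so that}\qquad
\hat F(\lambda)=\hat w\Big(\sum_i\lambda_i\Big)\prod_{i\ge2}\hat a_i(\lambda_i).
$$
Then (6) becomes
$$
\sum_{u_2,\dots,u_k}g(u)\prod_{i\ge2}a_i(u_i)=0,\qquad
g(u)=\sum_\tau w(\tau)\,\kappa(\tau,\tau+u_2,\dots,\tau+u_k).
$$
By (5), $|g(u)|\le Cr_k(\max_i|u_i|)$. The sequence
$$
u_2\mapsto\sum_{u_3,\dots,u_k}g(u)\prod_{i\ge3}a_i(u_i)
$$
is thus bounded by $Cr_k(|u_2|)$ and has no frequencies in $I_2$. By Lemma 1 it vanishes. Fixing $u_2$ and repeating the argument for $u_3,\dots,u_k$ gives $g=0$.

Since $w\in\mathcal S(I)$ was arbitrary, the sequences in (b) have no frequencies in $I$. As $\omega$ varies, these arcs cover $pA+qB$, which proves (b).

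*(b) implies (a).* Put $u_1=0$. For fixed $u_2,\dots,u_k$, the sequence $\tau\mapsto\prod_i a_i(\tau+u_i)$ lies in $\mathcal S(pA+qB)$. Summing in (6) first over $\tau$ therefore gives zero. This direction uses only the boundedness of $\kappa$. ∎

### A.2 Independence of two bands creates moments

**Lemma 2.** *If $X$ satisfies (A2) and two of its bands are uncoupled, then $X$ satisfies (A1).*

Independence makes it unlikely that two linear forms are large together, an idea familiar from the Darmois–Skitovich theory. We combine it with a version of the tail process of Basrak and Segers (2009). Lemma 1 shows that an extreme episode must be visible in every band.

PROOF: Since $\alpha\le\varrho$, only the moments need attention. Assume that $\varepsilon\le1$, and put $p(x)=\sup_t\mathbb P(|X_t|>x)$. Then $x^\varepsilon p(x)$ is bounded. If some moment is not uniformly bounded, then $x^\nu p(x)$ is unbounded for some $\nu>1$. We derive a contradiction from this.

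*Step 1: choice of levels.* For $L>0$, put $w_L(x)=\min\{(x/L)^\nu,(x/L)^\varepsilon\}$. Choose $x_L$ at which $p\,w_L$ is at least half of its finite supremum. Comparison with $x=L$ gives $x_L^\nu\ge L^\nu p(L)/2$, so the $x_L$ are unbounded. Also, $w_L(\lambda x)\ge\min(\lambda^\nu,\lambda^\varepsilon)\,w_L(x)$ for all $\lambda>0$.

Take a sequence $x_n\to\infty$ of these levels. Choose times $t_n$ such that $E_n=\{|X_{t_n}|>x_n\}$ has probability at least $p(x_n)/2$. Then $0<\mathbb P(E_n)\to0$, and
$$
p(\lambda x_n)\le H(\lambda)\,\mathbb P(E_n)\quad\text{for all }\lambda>0,\qquad H(\lambda)=4\max(\lambda^{-\nu},\lambda^{-\varepsilon}). \tag{7}
$$

*Step 2: the limiting episode.* Let $\Theta^n$ have the law of $(X_{t_n+s}/x_n)_{s\in\mathbb Z}$ given $E_n$. By (7), $\mathbb P(|\Theta^n_s|>\lambda)\le H(\lambda)$. With $\eta=\varepsilon/4$, this gives
$$
\sup_{n,s}\mathbb E|\Theta^n_s|^\eta<\infty. \tag{8}
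$$
Along a subsequence, $\Theta^n$ therefore converges in law in $\mathbb R^{\mathbb Z}$ to a sequence $\Theta$ with $|\Theta_0|\ge1$. The definition of $\varrho$, applied to indicators, gives
$$
\mathbb P(|\Theta^n_s|>\lambda)\le p(\lambda x_n)+\varrho(|s|)H(\lambda)^{1/2}.
$$
Hence $\mathbb P(|\Theta_s|>\lambda)\le\varrho(|s|)H(\lambda)^{1/2}$. Integrating, for any $\lambda_0\in(0,1]$ we get
$$
\mathbb E|\Theta_s|^\eta\le\lambda_0^\eta+C\varrho(|s|)\lambda_0^{-\nu/2}.
$$
If $\varrho(|s|)=0$, then $\Theta_s=0$ almost surely. Otherwise the choice $\lambda_0=\varrho(|s|)^{1/\nu}$ yields $\mathbb E|\Theta_s|^\eta\le C\varrho(|s|)^{\eta/\nu}$. Divide by the right side and sum with weights $(1+s^2)^{-1}$. This produces an almost surely finite $M$ with
$$
|\Theta_s|\le M(1+s^2)^{1/\eta}\varrho(|s|)^{1/\nu}\quad\text{for all }s.
$$
By Lemma 1, almost surely there is no non-empty open set in which $\Theta$ has no frequencies.

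*Step 3: both bands see the episode.* Take non-zero real $a\in\mathcal S(A)$ and $b\in\mathcal S(B)$, where $A,B$ are the uncoupled bands. If $\Theta$ annihilated every shift of $a$, division by $\hat a$ would show that it has no frequencies in $\{\hat a\ne0\}$. Step 2 excludes this, and the same holds for $b$. There are countably many shifts, so after shifting $a$ and $b$ we have, for some $\delta>0$,
$$
\mathbb P(|\Theta(a)|>\delta,\ |\Theta(b)|>\delta)>0 .
$$
By (8) and truncation of the sums, $(\Theta^n(a),\Theta^n(b))$ converges in law to $(\Theta(a),\Theta(b))$. Put $U_n=\sum_sa_sX_{t_n+s}$ and $V_n=\sum_sb_sX_{t_n+s}$. For large $n$,
$$
\mathbb P(|U_n|>\delta x_n,\ |V_n|>\delta x_n)\ge c\,\mathbb P(E_n). \tag{9}
$$
On the other hand, let $\delta'=\delta/\sum_s|a_s|^{1/2}$. A union bound and (7) give
$$
\mathbb P(|U_n|>\delta x_n)\le\sum_{s:\,a_s\ne0}p\big(\delta'|a_s|^{-1/2}x_n\big)\le C\,\mathbb P(E_n),
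$$
and similarly for $V_n$. Since $U_n$ and $V_n$ are independent, the left side of (9) is at most $C\,\mathbb P(E_n)^2$. This contradicts $\mathbb P(E_n)\to0$. ∎

### A.3 One channel

PROOF OF THEOREM 1: Suppose that (i) and (ii) hold. For Gaussian variables, a uniform bound on a fractional moment bounds every moment, so (A1) holds. By Proposition 1 with $p=q=1$, the subprocesses $X_A$ and $X_B$ are uncorrelated. They are jointly Gaussian, and hence independent.

For the converse, Lemma 2 allows us to assume (A1). We use only that $\mathbb E[X(a)\mid X_B]=\mathbb EX(a)$ for $a\in\mathcal S(A)$.

Under this condition, every joint moment of $X(a),X(b_1),\dots,X(b_q)$ with $b_i\in\mathcal S(B)$ that has degree at most one in $X(a)$ is the same as under independence. So condition (a) of Proposition 1 holds with $Y=X$, $p=1$ and every $q\geq1$. The case $q=1$ gives (ii). For all large $q$ we have $A+qB=\mathbb T$, and so all cumulants of $X$ of sufficiently high order vanish.

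Let $U$ be a finite real linear combination of the $X_t$. Its formal cumulant series is a polynomial $P$, so $\sum_n\mathbb EU^nz^n/n!$ is the Taylor series of the entire function $e^{P(z)}$. The even terms show that $\mathbb E\cosh(zU)<\infty$ for real $z$. Therefore $\mathbb Ee^{zU}=e^{P(z)}$ for all complex $z$.

Marcinkiewicz (1939) proved that the exponential of a polynomial can be a characteristic function only if the degree is at most two. Thus $U$ is Gaussian, which proves (i). ∎

### A.4 Two channels

PROOF OF THEOREM 2: Suppose that (i) and (ii) hold. Identity (4) extends by continuity to rapidly decreasing $a$ and $b$. For $a\in\mathcal S(A)$ and $b\in\mathcal S(B)$, its covariance term is zero by Proposition 1. This gives (2).

Conversely, suppose that $X_A$ and $Y_B$ are independent. Then condition (b) of Proposition 1 holds for all $p,q\ge1$, and the case $p=q=1$ is (ii). It remains to prove (i).

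*Step 1: the interaction is a polynomial.* Fix arbitrary real finitely supported $a$ and $b$, and put
$$
U_\tau=\sum_ta_tX_{t+\tau},\qquad V_\tau=\sum_tb_tY_{t+\tau}.
$$
Let $\gamma_{pq}(\tau)$ be the joint cumulant of $p$ copies of $U_\tau$ and $q$ copies of $V_\tau$. For $p,q\geq1$, this is a bounded sequence with no frequencies in $pA+qB$. It therefore vanishes once $p+q$ exceeds a number that depends only on $A$ and $B$. Hence
$$
Q_\tau(x,y)=\sum_{p,q\ge1}\gamma_{pq}(\tau)\frac{x^py^q}{p!\,q!}
$$
is a polynomial whose degree is bounded uniformly in $\tau$.

By (A3), $K_\tau(x,y)=\log\mathbb Ee^{xU_\tau+yV_\tau}$ is real-analytic on all of $\mathbb R^2$. Comparing Taylor series at the origin gives
$$
K_\tau(x,y)=K_\tau(x,0)+K_\tau(0,y)+Q_\tau(x,y)\quad\text{on }\mathbb R^2. \tag{10}
$$

*Step 2: convexity.* Put $G_\tau=\partial_x^2Q_\tau$. Since $K_\tau$ is convex, (10) gives $G_\tau(x,y)\ge-\partial_x^2K_\tau(x,0)$. So for each $x$ and $\tau$, the polynomial $y\mapsto G_\tau(x,y)$ is bounded below. It also vanishes at $y=0$. Both properties pass to
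$$
G^e_\tau(x,y)=G_\tau(x,y)+G_\tau(-x,y)+G_\tau(x,-y)+G_\tau(-x,-y). \tag{11}
$$

*Step 3: the even part vanishes.* The polynomial (11) involves only finitely many $\gamma_{pq}$, all with $p$ and $q$ even. These sequences have no frequencies in a common neighbourhood $(-2\delta,2\delta)$ of zero.

Fix $x$, and suppose that $G^e_\tau(x,\cdot)$ is non-zero for some $\tau$. Let $d\ge1$ be the largest degree in $y$ that occurs as $\tau$ varies, and let $g(\tau)$ be the coefficient of $y^d$. By Step 2, $g(\tau)\ge0$ for every $\tau$. Moreover, $g$ is bounded and has no frequencies in $(-2\delta,2\delta)$.

Take $v\in\mathcal S((-\delta,\delta))$ with $v_0\ne0$. Every shift of $|v|^2$ lies in $\mathcal S((-2\delta,2\delta))$, so
$$
\sum_\tau|v_{\tau-s}|^2g(\tau)=0\quad\text{for all }s.
$$
All terms are non-negative, so $g=0$. This contradicts the choice of $d$. Hence $G^e_\tau=0$ for every $\tau$.

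*Step 4: the interaction is bilinear.* For fixed $x$, the four terms in (11) are polynomials in $y$ that are bounded below and sum to zero. Each is therefore bounded, hence constant, and hence zero.

Thus $\partial_x^2Q_\tau=0$. By symmetry $\partial_y^2Q_\tau=0$, and so $Q_\tau=\gamma_{11}(\tau)xy$. Exponentiating (10) and continuing analytically to $x=y=i$ gives (4).

Finally, suppose that one channel, say $X$, is bounded. Then $K_\tau(1,y)-K_\tau(0,y)$ is bounded in $y$, which forces $\gamma_{11}(\tau)=0$. Identity (4) now says that $X$ and $Y$ are independent. ∎

### A.5 Local stationarity

PROOF OF COROLLARY 1: (i) If $A$ and $B$ are at distance greater than $\delta$, then $A+B=A-B$ avoids $[-\delta,\delta]$. Every $\xi\notin[-\delta,\delta]$ lies in such a set, as one sees by taking small neighbourhoods of $0$ and of $\pm\xi$. The equivalence now follows from Theorem 1.

Inequality (3) is trivial for $\delta>1$. For $\delta\le1$, fix an even $\chi\in C_c^\infty((-3,3))$ equal to one on $[-2,2]$, and define $w$ by $\hat w(\omega)=\chi(\omega/\delta)$. Then $c_\ell=w*c_\ell$. Also $w_t=\delta\check\chi(\delta t)$, where $\check\chi$ is the inverse Fourier transform of $\chi$ on $\mathbb R$. Hence $\sum_t|w_{t+1}-w_t|\le\delta\|\check\chi'\|_1$, which gives (3).

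(ii) By Theorem 1, $X$ is Gaussian. For large $j'$, the set $O_j+O_{j'}$ contains the closure of $O_j$. These closures cover $\mathbb T\setminus\{0\}$, so $c_\ell$ has no frequencies there. Thus (3) holds for every $\delta>0$, and $c_\ell$ is constant. ∎

PROOF OF PROPOSITION 2: By the moment bounds, every subsequence of $(X^T,Y^T)$ has a further subsequence that converges in law in $(\mathbb R^2)^{\mathbb Z}$. The limit inherits the moment bounds. By uniform integrability, its cross-covariance depends only on the lag.

The limit also inherits the mixing bound. Indeed, $\alpha(n)$ is a supremum of $|\operatorname{Cov}(f,g)|$ over continuous $[0,1]$-valued functions of finitely many past and future coordinates, and each such covariance passes to the limit.

For rapidly decreasing $a$ and $b$, truncation shows that $(X^T(a),Y^T(b))$ converges in law along the same subsequence. So the limit has one uncoupled pair of bands. By Corollary 2, it satisfies (2) for every disjoint pair. The original subsequence was arbitrary, and the claim follows. ∎

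### A.6 Arbitrary coupling patterns

PROOF OF THEOREM 3:

*Step 1: a band-limited filter with prescribed decay.* We use the product construction of Ingham (1934). The sequence $\theta(n)=\log(1/r(2n))+\sqrt n$ is non-decreasing and satisfies $\sum_n\theta(n)/n^2<\infty$. Hence $m_l=\lceil\theta(2^{l+1})\rceil$ satisfies $\sum_lm_l2^{-l}<\infty$. With $\operatorname{sinc}x=\sin(x)/x$, define
$$
v_t=\prod_{l\ge l_0}\operatorname{sinc}(3\cdot2^{-l}t)^{m_l}.
$$
Then $v$ is even and $v_0=1$. If $2^l\le|t|<2^{l+1}$ with $l\ge l_0$, the $l$th factor has modulus at most $e^{-m_l}$. Therefore
$$
|v_t|\le C\,r(2|t|)\,e^{-\sqrt{|t|}}. \tag{12}
$$
Moreover, $v$ is the characteristic function of a sum of independent uniform variables, and this sum is bounded by $\delta=3\sum_{l\ge l_0}m_l2^{-l}$. So $\hat v$ is supported in $[-\delta,\delta]$. Choose $\omega_i\in A_i$. For $l_0$ large enough, $a^i_t=v_t\cos(\omega_it)$ belongs to $\mathcal S(A_i)$ for every $i$.

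*Step 2: the process.* Let $J$ range over the edges of $\Gamma$ and the singletons $\{1\},\dots,\{N\}$. Put $a^J=\sum_{i\in J}a^i$ and
$$
X=W+\epsilon\sum_Ja^J*\zeta^J,\qquad 0<\epsilon\le1 .
$$
Here $W$ is standard Gaussian white noise, and the $\zeta^J_s$ are independent uniform signs, independent of $W$. The process is strictly stationary and satisfies (i). For $a\in\mathcal S(A_i)$,
$$
X(a)=W(a)+\epsilon\sum_{J\ni i}\zeta^J(a*a^i).
$$
Disjoint bands of $W$ are independent. So if $\{i,j\}$ is not an edge, $X_{A_i}$ and $X_{A_j}$ are functions of independent variables.

If $\{i,j\}$ is an edge, put $U=X(a^i)$ and $V=X(a^j)$. Then
$$
\operatorname{cum}(U,U,V,V)=-2\epsilon^4\sum_s(a^i*a^i)_s^2\,(a^j*a^j)_s^2<0,
$$
because the term $s=0$ of the sum is positive. This proves (iii). The singletons ensure that $X(a^1)$ has a negative fourth cumulant, so $X$ is not Gaussian.

*Step 3: mixing.* Let $F$ and $G$ be centred functions of $(X_t)_{t\le0}$ and $(X_t)_{t\ge n}$, each with variance one. They are independent given $\zeta$. Hence $\operatorname{Cov}(F,G)=\operatorname{Cov}(f,g)$, where $f=\mathbb E[F\mid\zeta]$ and $g=\mathbb E[G\mid\zeta]$.

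Let $D_{J,s}f$ be half the change in $f$ when $\zeta^J_s$ is flipped. Expanding $f$ and $g$ in products of signs and applying the Cauchy–Schwarz inequality gives
$$
|\operatorname{Cov}(f,g)|\le\sum_{J,s}\|D_{J,s}f\|_2\,\|D_{J,s}g\|_2 .
$$
Put $\beta(s)=\sum_{t\ge s}|v_t|$. Flipping $\zeta^J_s$ shifts the conditional mean of $(X_t)_{t\le0}$ by a vector $z$ with $\|z\|_2\le4\epsilon\beta(s)$. The likelihood ratio of this Gaussian shift has mean one and variance $e^{\|z\|_2^2}-1\le C\epsilon^2\beta(s)^2$. Thus
$$
|D_{J,s}f|\le C\epsilon\beta(s)\,\mathbb E[F^2\mid\zeta]^{1/2},\qquad\text{and so}\qquad\|D_{J,s}f\|_2\le C\epsilon\beta(s).
$$
Likewise, $\|D_{J,s}g\|_2\le C\epsilon\beta(n-s)$. By (12),
$$
\varrho(n)\le C\epsilon^2\sum_s\beta(s)\beta(n-s)\le C\epsilon^2\sum_{s\ge n/2}\beta(s)\le C\epsilon^2r(n).
$$
Taking $\epsilon$ small proves (ii). ∎

### A.7 Exponential tails

PROOF OF THEOREM 4: We construct a law whose characteristic function is the product of its marginal characteristic functions and the exponential of a cubic. Pairs of this type are called Q-independent (Kagan and Székely, 2016; Il'inskii, 2018). We need one with exponential tails.

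The Gelfand–Shilov space $S^{1/4}_{3/4}$ is non-trivial (Gelfand and Shilov, 1968, Chapter IV). That is, there is a non-zero smooth function $g$ with
$$
|g^{(k)}(x)|\le C^{k+1}(k!)^{1/4}e^{-c|x|^{4/3}}\quad\text{for all }k\ge0,\ x\in\mathbb R .
$$
By Leibniz's rule, $|g|^2$ satisfies a bound of the same form. We may therefore take $g$ to be a probability density.

Let $L(x)=e^{-2|x|}$ and $f=L*g$, which is again a probability density. Since $e^{-2|y|}\le L(x-y)/L(x)\le e^{2|y|}$, we have
$$
cL\le f\le CL,\qquad |f^{(k)}|\le C^{k+1}(k!)^{1/4}f .
$$
Define
$$
h(x,y)=\sum_{n\ge0}\frac{\epsilon^n}{n!}f^{(2n)}(x)f^{(n)}(y).
$$
Because $((2n)!\,n!)^{1/4}\le2^n\,n!$, the term of index $n\ge1$ has modulus at most $(C\epsilon)^nf(x)f(y)$. For small $\epsilon>0$ it follows that
$$
\tfrac12f(x)f(y)\le h(x,y)\le\tfrac32f(x)f(y).
$$
Let $\varphi$ be the characteristic function of $f$. Termwise integration gives
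$$
\iint e^{iux+ivy}h(x,y)\,dx\,dy=\varphi(u)\varphi(v)e^{i\epsilon u^2v}.
$$
So $h$ is a probability density, and it has the required exponential moment.

Let $(X_t,Y_t)$ be i.i.d. with density $h$. For real rapidly decreasing $a$ and $b$,
$$
\mathbb Ee^{iX(a)+iY(b)}=\mathbb Ee^{iX(a)}\,\mathbb Ee^{iY(b)}\exp\Big(i\epsilon\sum_ta_t^2b_t\Big).
$$
If $a\in\mathcal S(A)$, then $a^2\in\mathcal S(A+A)$. When $(A+A)\cap B=\emptyset$, the last sum vanishes for all $b\in\mathcal S(B)$ by Parseval's identity, and (2) holds.

Otherwise, there are $\omega_1,\omega_2\in A$ with $\omega_1+\omega_2\in B$. Take even, non-negative $\hat a$ and $\hat b$ supported in the two bands, with $\hat a$ positive at $\omega_1,\omega_2$ and $\hat b$ positive at their sum. Then $\sum_ta_t^2b_t>0$, and (2) fails for small multiples of $a$ and $b$. ∎

### A.8 The size of the coupling

PROOF OF PROPOSITION 3: We may assume that $X$ and $Y$ are centred. Fix $\omega\in A$ and $\omega'\in B$. Take $a\in\mathcal S(A)$ and $b\in\mathcal S(B)$ whose transforms are even and non-negative, with $\hat a=1$ near $\omega$ and $\hat b=1$ near $\omega'$.

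By stationarity and disjointness, $U=a*X$ and $V=b*Y$ are uncorrelated at all lags. Hence
$$
g(u):=\operatorname{cum}(U_{u_1},U_{u_2},V_{u_3},V_0)=\operatorname{Cov}(U_{u_1}U_{u_2},V_{u_3}V_0),
$$
and $\|g\|_\infty\le C\,R(A,B)\|X_0\|_4^2\|Y_0\|_4^2$.

The array $\kappa(u)=\kappa_{22}(u_1,u_2,u_3,0)$ is supported in $[-3m,3m]^3$. We have $\hat g=\chi\hat\kappa$, where
$$
\chi(\lambda)=\hat a(\lambda_1)\,\hat a(\lambda_2)\,\hat b(\lambda_3)\,\hat b(\lambda_1+\lambda_2+\lambda_3)\ge0 .
$$
The function $\chi$ equals one on a fixed box around $(\omega,-\omega,\omega')$.

For an arc $I$ and a trigonometric polynomial $P$ of degree at most $n$, Turán's lemma gives $\int_{\mathbb T}|P|^2\le e^{C_I(n+1)}\int_I|P|^2$ (see Nazarov, 1994). Applying it in each variable and using Parseval's identity,
$$
e^{-Cm}\|\kappa\|_2^2\le(2\pi)^{-3}\int\chi|\hat\kappa|^2=\sum_ug(u)\kappa(u)\le(6m+1)^{3/2}\|g\|_\infty\|\kappa\|_2 .
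$$
This proves the inequality.

For the second assertion, choose $\omega_0$ outside the closure of $A\cup B$. Let $Y=X=W+w*\zeta$, where $W$ is standard Gaussian white noise, $\zeta$ is an independent sequence of i.i.d. uniform signs, and
$$
\hat w(\lambda)=\cos^{2n}\frac{\lambda-\omega_0}2+\cos^{2n}\frac{\lambda+\omega_0}2 .
$$
This process is $2n$-dependent and has $\|X_0\|_4\le C$. Its fourth cumulant has modulus $2\sum_tw_t^4\ge2w_0^4\ge cn^{-2}$. Also, $\eta:=\sup_A\hat w\le2e^{-cn}$. It remains to show that $R(A,B)\le C\eta$.

Given $\zeta$, the two bands are independent. So $R(A,B)$ is at most the maximal correlation between $X_A$ and $\zeta$. Define filters $k,k'$ by $\hat k=\mathbf 1_A\hat w/\eta$ and $\hat k'=(1-\hat k^2)^{1/2}$. The joint law of $(X_A,\zeta)$ is unchanged if $X$ is replaced by
$$
k*(\eta\zeta+W)+k'*W',
$$
where $W'$ is a further independent standard Gaussian white noise.

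By the Csáki–Fischer theorem (see Bradley, 2007), the maximal correlation between two families made up of independent pairs is the supremum of the maximal correlations of those pairs. Consequently,
$$
R(A,B)\le\big\|\mathbb E[\zeta_0\mid\eta\zeta_0+W_0]\big\|_2=\big\|\tanh\big(\eta(\eta\zeta_0+W_0)\big)\big\|_2\le\eta\sqrt{1+\eta^2}.\qquad∎
$$
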